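# A short proof of posterior contraction for graph Laplacian priors on submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosa and Rousseau showed that priors built from the first eigenvectors of a random geometric graph recover a Hölder regression function on an unknown compact submanifold at the minimax rate, up to logarithms, whatever the smoothness. We give a short, self-contained proof of their theorem. It rests on a Nash inequality transferred from the manifold to the graph, and on coordinates in which small Euclidean balls of the manifold are exactly round. The hypotheses are weaker than theirs and the rate has fewer logarithmic factors. We also treat adaptive priors and the loss on unlabelled points.

## 1 Introduction

High dimensional covariates often lie on a low dimensional set that the statistician does not know. Laplacian eigenmaps [1] exploit this without estimating the set. One joins the covariates at distance less than $h$ and uses the first $J$ eigenvectors of the graph Laplacian as features. We study this construction in the regression model
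$$y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,\sigma^2),\qquad i\le n,\tag{1}$$
where the $x_i$ lie on a $d$-dimensional submanifold, and unlabelled covariates $x_{n+1},\dots,x_N$ may also be available. The difficulty is that smoothness of $f_0$ is defined on the manifold, whereas the features are defined by a random graph.

**Related works:** Green, Balakrishnan and Tibshirani [8] bound the bias of least squares on these features using one eigenvalue and one power of the Laplacian. On manifolds they reach the minimax rate for Sobolev smoothness $1$, $2$ or $3$. Sanz-Alonso and Yang [14] obtain posterior contraction when $N$ is much larger than $n$. Rosa and Rousseau [13] cover every Hölder exponent $\beta>0$, including when $N=n$. Their Theorem 3.1 is the result we reprove; all statement numbers from [13] refer to its arXiv version.

Later, Rosa [12] used matrix concentration to pass from the labelled points to a global loss without assuming $\beta>d/2$, with an application to graph priors. Further heat kernel estimates for random geometric graphs appear in [9], and Sobolev inequalities for geometric graphs in Euclidean domains in [10].

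**Our contributions:** We keep the bias bound of [8]. From [13] we keep the idea of comparing the graph Laplacian $L$ with its population version $T$ by Bernstein's inequality. The four main steps of [13] are replaced as follows.

1. *The spectrum.* In [13] the eigenvalues are bounded through the local Poincaré inequalities of [7], two-sided heat kernel bounds, and entropy and exit time estimates for the random walk. We use one global Nash inequality, obtained by interpolating with a partition of unity.
2. *The smoothness.* In [13] the operator $T$ is expanded to high order in geodesic coordinates, which requires a study of the boundary of a Euclidean ball. We choose coordinates in which this ball is round. Then $T$ visibly trades two derivatives for a factor $h^2$, and no expansion is needed.
3. *The approximant.* An orthogonal projection replaces the corrected heat flow of [13].
4. *The posterior.* We bound Bayes' formula directly, without tests, sieves or entropy.

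The tools are classical. Transfer between graphs and manifolds is used in [2, 4, 5, 10], the differential inequality is Nash's [11], and the coordinates are those of the Morse lemma with parameters. The likelihood bound is the usual projection argument for least squares. Our contribution is to show that these tools suffice. Beyond calculus and linear algebra, the main proof uses only Plancherel's theorem and standard scalar tail inequalities.

**Outline:** Section 2 sets up the model and Section 3 states the results. Section 4 derives the main theorem from two lemmas, which are proved in Appendices A and B. Appendix C treats the extensions and is not needed for the main theorem.

## 2 Model and notations

Fix $\beta>0$ and put $k=\lceil\beta/2\rceil$. Let $\mathcal M\subset\mathbb R^D$ be a compact connected $d$-dimensional submanifold without boundary, $\lceil\beta\rceil+1$ times continuously differentiable.

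For $s>0$, the space $\mathcal C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder with exponent $s+1-\lceil s\rceil\in(0,1]$. For integer $s$ it contains the functions with $s$ bounded derivatives. On $\mathcal M$ the norm is computed in finitely many charts, and different choices give equivalent norms for $s\le\beta$. With $B(x,r)=\{y\in\mathcal M:|x-y|<r\}$, compactness gives
$$\operatorname{vol}B(x,r)\asymp r^d\quad(0<r\le2),\qquad |g(x)-g(y)|\lesssim\|g\|_{\mathcal C^s}|x-y|^{s\wedge1}.$$

We observe $\mathbb X^n=(x_{1:N},y_{1:n})$ from (1), where $f_0\in\mathcal C^\beta(\mathcal M)$, $\sigma$ is known, and $n\le N\le n^b$ for a fixed $b$. The covariates are independent of the noise and i.i.d. with law $P$. The density $p_0$ of $P$ with respect to volume is bounded away from $0$ and $\infty$, and belongs to $\mathcal C^{\beta-1}(\mathcal M)$ if $\beta>1$. These are the conditions on $p_0$ used in [13, Theorem 3.6 and Appendix B].

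On $V=\{x_1,\dots,x_N\}$ write $x\sim y$ if $|x-y|<h$, allowing $x=y$. Let $\mu_x=\#\{y\in V:y\sim x\}$ and $\nu_x=\mu_x/\mu(V)$, where $\mu(V)=\sum_x\mu_x$. The inner product and the $L^1,L^2$ norms on $V$ refer to $\nu$. The normalized Laplacian and its energy are
$$Lf(x)=\frac1{\mu_x}\sum_{y\sim x}\big(f(x)-f(y)\big),\qquad \mathcal E(f)=\langle f,Lf\rangle=\frac1{2\mu(V)}\sum_{x\sim y}\big(f(x)-f(y)\big)^2 .$$
The operator $L$ is self-adjoint, with eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. Any choice of eigenvectors measurable in $x_{1:N}$ is allowed, the same choice being made for values of $h$ that give the same graph. Put $\Sigma^J=\operatorname{span}(u_1,\dots,u_J)$.

**Notations:** We write $\|f\|_n^2=n^{-1}\sum_{i\le n}f(x_i)^2$, and similarly $\|f\|_N$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n,N,J,h$ or the data. "With high probability" means with probability tending to one, and $n$ is always assumed large enough.

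## 3 Main results

### 3.1 Priors

Let $\psi$ be a positive continuous probability density on $\mathbb R$.

**Prior 1.** For given $J$ and $h$, $\Pi[\,\cdot\mid J,h]$ is the law of $f=\sum_{j\le J}Z_ju_j$, where the $Z_j$ are i.i.d. with density $\psi$.

**Prior 2.** Draw $(J,h)$ from a discrete distribution $\pi$, which may depend on $n$, and then draw $f$ from Prior 1. Values $J>N$ are read as $N$.

### 3.2 Posterior contraction rates

#### 3.2.1 Non adaptive rates

**Assumption H.** $h_n\to0$ and $Nh_n^d/\ln N\to\infty$.

Given $(J_n,h_n)$, define
$$\rho_n=h_n^\beta+\mathbb 1_{\beta>1}\,h_n\sqrt{\frac{\ln N}{Nh_n^d}},\qquad \tilde\varepsilon_n=\max\Big(1,\frac1{J_n^{2/d}h_n^2}\Big)^{k}\rho_n,\qquad \varepsilon_n=\sqrt{\frac{J_n\ln N}n}+\tilde\varepsilon_n .$$

**Theorem 3.1.** *Let $J_n\in\{1,\dots,N\}$ and let $h_n$ satisfy Assumption H. Under Prior 1 there is $C>0$ such that*
$$\Pi\big[\|f-f_0\|_n>C\varepsilon_n\mid\mathbb X^n,J_n,h_n\big]\to0\quad\text{in probability.}$$
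*In particular, $J_n\asymp h_n^{-d}\asymp(n/\ln n)^{d/(2\beta+d)}$ gives $\varepsilon_n\asymp(\ln n/n)^{\beta/(2\beta+d)}$.*

This contains [13, Theorem 3.1], whose rate is
$$\sqrt{\frac{J_n\ln N}n}+(\ln N)^k\max\Big(1,\frac{\ln N}{J_n^{2/d}h_n^2}\Big)^{k}\rho_n\ \ge\ \varepsilon_n.\tag{2}$$
That theorem also assumes $J_n\ge\ln^\kappa N$ with $\kappa>d$, a tail bound on $\psi$, and a manifold of regularity $(\beta+3)\vee6$.

**Remark.** The special case announced in [13] takes $J_n\asymp h_n^{-d}/\ln^\tau N$ with $\tau>d/2$. Substitution gives
$$\varepsilon_n\asymp n^{-\frac\beta{2\beta+d}}(\ln n)^{\frac{(2\tau+d)k+(1-\tau)\beta}{2\beta+d}}\quad\text{for}\quad h_n=n^{-\frac1{2\beta+d}}(\ln n)^{\frac{1-\tau-2(1+2\tau/d)k}{2\beta+d}},$$
which is the rate stated there. In [13] the logarithmic exponent of $h_n$ is printed with the opposite sign. We read this as a misprint, since that choice does not give the stated rate in (2).

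The next result includes the unlabelled points in the loss.

**Theorem 3.2.** *There is $c_0\in(0,1]$ such that, if moreover $J_nh_n^d\le c_0$ and $J_n\ln N\le c_0n$, then Theorem 3.1 holds with $\|\cdot\|_N$ in place of $\|\cdot\|_n$.*

The hypotheses of [13, Theorem 3.2] imply these, and the general rate given there is at least $\varepsilon_n$. As in [12], the condition $\beta>d/2$ is not needed.

#### 3.2.2 Adaptive rates

**Theorem 3.3.** *Consider Prior 2, with $\pi(J>j)\le a_1e^{-a_2j}$ for all $j$ and fixed $a_1,a_2>0$. Let $(J_n,h_n)$ be as in Theorem 3.1, and let $\bar\varepsilon_n\ge\varepsilon_n$ satisfy $\pi(J_n,h_n)\ge e^{-n\bar\varepsilon_n^2}$.*

1. *For some $C>0$, $\Pi[\|f-f_0\|_n>C\bar\varepsilon_n\mid\mathbb X^n]\to0$ in probability.*
2. *Suppose also that $\bar\varepsilon_n\le n^{-c}$ for some $c>0$, and that $\pi$-almost surely $h\ge h_*$ and $Jh^d\le c_0$, where the sequence $h_*$ satisfies Assumption H. Then the same holds for $\|\cdot\|_N$.*

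**Remark.** For the priors and sequences of [13, Theorems 3.4 and 3.5] one can take
$$\bar\varepsilon_n\asymp\varepsilon_n+(nh_n^d)^{-1/2}\asymp n^{-\frac\beta{2\beta+d}}(\ln n)^{\frac{(2\tau+d)k}{2\beta+d}+\frac{\tau\vee1}2}.$$
These priors are therefore adaptive up to logarithms. We do not claim the smaller logarithmic exponent printed in those two statements. It conflicts with the inequality $\varepsilon_n\ge\sqrt{J_n\ln N/n}$ used in their proof, and for $d=1$, $\beta=2$ it equals $-7/5$, which is below the minimax rate.

### 3.3 Approximation result

The three theorems rest on the following statement.

**Theorem 3.4.** *Let $(J_n,h_n)$ be as in Theorem 3.1. With high probability there is $f^*\in\Sigma^{J_n}$ such that*
$$\|f^*\|_{L^2}\le\|f_0\|_\infty,\qquad\|f^*-f_0\|_N\lesssim\tilde\varepsilon_n,\qquad\|f^*-f_0\|_n\lesssim\varepsilon_n .$$

## 4 Main proofs

For $\Lambda\ge0$ let
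$$E_\Lambda=\operatorname{span}\{u_j:\lambda_j\le\Lambda\},\qquad K_\Lambda=\max_{x\in V}\sum_{\lambda_j\le\Lambda}u_j(x)^2 .$$
Integrating the sum against $\nu$, and using Cauchy–Schwarz, gives respectively
$$\dim E_\Lambda\le K_\Lambda,\qquad\|g\|_\infty^2\le K_\Lambda\|g\|_{L^2}^2\quad(g\in E_\Lambda).\tag{3}$$
We need two estimates, proved in Appendices A and B.

**Lemma 4.1.** *If $h=h_n$ satisfies Assumption H, then $\|L^kf_0\|_\infty\lesssim\rho_n$ with high probability.*

**Lemma 4.2.** *Let $h_*$ satisfy Assumption H. There is an event $A_N$ of high probability, depending only on the set $V$, on which for all $h\in[h_*,1]$, $x\in V$ and $\Lambda\in(0,1/2]$,*
$$\nu_x\asymp1/N,\qquad K_\Lambda\le C_1\big(1+\Lambda^{d/2}h^{-d}\big).$$

In the rest of this section, $J=J_n$ and $h=h_*=h_n$.

### 4.1 Proof of Theorem 3.4

If $J<2C_1$, then $\tilde\varepsilon_n\gtrsim h^{\beta-2k}\ge1$ and $f^*=0$ will do. Otherwise, work on the events of the two lemmas and set
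$$\Lambda=\min\big\{1/2,\ h^2(J/2C_1)^{2/d}\big\}.$$
Then $K_\Lambda\le J$, so $E_\Lambda\subset\Sigma^J$ by (3). Let $f^*$ be the orthogonal projection of $f_0$ on $E_\Lambda$, and let $R=f_0-f^*$. Clearly $\|f^*\|_{L^2}\le\|f_0\|_\infty$, so (3) gives $\|R\|_\infty^2\lesssim J$. Since $R$ involves only eigenvalues above $\Lambda$,
$$\|R\|_N\asymp\|R\|_{L^2}\le\Lambda^{-k}\|L^kf_0\|_{L^2}\lesssim\tilde\varepsilon_n .$$

Now condition on the unordered set $V$. This determines $R$ and both events, and $x_1,\dots,x_n$ becomes a uniform sample without replacement from $V$. Hence $\|R\|_n^2$ has mean $\|R\|_N^2$ and variance at most
$$n^{-1}\|R\|_\infty^2\|R\|_N^2\lesssim J\tilde\varepsilon_n^2/n\le\varepsilon_n^4/\ln N .$$
By Chebyshev's inequality, $\|R\|_n^2\le\|R\|_N^2+\varepsilon_n^2$ with high probability. ∎

### 4.2 Proof of Theorem 3.1

Write $f^*=\sum_{j\le J}\theta_ju_j$, so that $|\theta_j|\le\|f_0\|_\infty$. If $|Z_j-\theta_j|\le1/N$ for all $j\le J$, then
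$$\|f-f^*\|_n^2\le\frac Nn\|f-f^*\|_N^2\lesssim\frac J{nN}\le\varepsilon_n^2 .$$
This has prior probability at least $(c/N)^J$, because $\psi$ is bounded below on compact sets. Since $J\ln N\le n\varepsilon_n^2$, with high probability
$$\Pi\big[\|f-f_0\|_n\le C_2\varepsilon_n\mid J,h\big]\ge e^{-C_2n\varepsilon_n^2}.\tag{4}$$

The log-likelihood ratio of $f$ against $f_0$ is
$$\ell(f)=\frac1{\sigma^2}\sum_{i\le n}\xi_i(f-f_0)(x_i)-\frac{a^2}2,\qquad a=\frac{\sqrt n}\sigma\|f-f_0\|_n .$$
Project $\xi/\sigma$ on the subspace of $\mathbb R^n$ spanned by the restrictions of $f_0,u_1,\dots,u_J$ to the labelled points, and call $W$ the squared length of this projection. Given the covariates, $W$ is chi-squared with at most $J+1$ degrees of freedom. By Markov's inequality, $W\le n\varepsilon_n^2$ with high probability.

For $f\in\Sigma^J$, the first term of $\ell(f)$ is at most $a\sqrt W\le W+a^2/4$ in absolute value. Thus
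$$-W-\tfrac34a^2\ \le\ \ell(f)\ \le\ W-\tfrac14a^2 .\tag{5}$$
The lower bound and (4) give, with high probability,
$$\int e^{\ell(f)}\,d\Pi[f\mid J,h]\ge e^{-C_3n\varepsilon_n^2}.\tag{6}$$
The upper bound and Bayes' formula then give
$$\Pi\big[\|f-f_0\|_n>C\varepsilon_n\mid\mathbb X^n,J,h\big]\le\exp\Big\{\Big(1+C_3-\frac{C^2}{4\sigma^2}\Big)n\varepsilon_n^2\Big\}.$$
For large $C$ this tends to zero, since $n\varepsilon_n^2\ge\ln N$. ∎

## Appendix A. Regularity estimates and proof of Lemma 4.1

Following [13], but without the factor $h^{-2}$, define the population version of $L$ by
$$Tg(x)=\frac1{P(B(x,h))}\int_{B(x,h)}\big(g(x)-g(y)\big)\,P(dy).$$

**Lemma A.1.** *Let $0<s\le\beta$ and $\|g\|_{\mathcal C^s}\le1$. For small $h$,*
$$\|Tg\|_\infty\lesssim h^s\quad\text{if }s\le2,\qquad\|Tg\|_{\mathcal C^{s-2}}\lesssim h^2\quad\text{if }s>2 .$$

*Proof.* The case $s\le1$ is immediate, so let $s>1$. By compactness it suffices to work near a point $\varphi(u_0)$, where $\varphi$ is a local parametrization of $\mathcal M$. Put
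$$A(u,z)=\int_0^1\mathrm d\varphi(u+tz)\,dt,\qquad v=(A^\top A)^{1/2}z .$$
Since $\varphi(u+z)-\varphi(u)=Az$, we have exactly $|v|=|\varphi(u+z)-\varphi(u)|$.

The matrix $A^\top A$ is positive definite near $(u_0,0)$. By the inverse function theorem, $(u,z)\mapsto(u,v)$ has a local inverse $(u,v)\mapsto(u,z(u,v))$ with $\lceil\beta\rceil$ continuous derivatives. Set $\Phi(u,v)=\varphi(u+z(u,v))$. Because $\varphi$ is a homeomorphism onto an open subset of $\mathcal M$, there are a closed ball $U$ around $u_0$ and $h_0>0$ such that, for $u\in U$ and $h\le h_0$,
$$\Phi(u,\cdot)\ \text{ maps }\ \{|v|<h\}\ \text{ diffeomorphically onto }\ B(\varphi(u),h).$$

In the coordinate $v$, the law $P$ has density $w=(p_0\circ\Phi)\det(\mathrm d_v\Phi^\top\mathrm d_v\Phi)^{1/2}$. This is bounded below and belongs to $\mathcal C^{\beta-1}$ as a function of $(u,v)$. Moreover,
$$\big(g(\varphi(u))-g(\Phi(u,v))\big)\,w(u,v)=v\cdot H(u,v),\qquad H(u,v)=-w(u,v)\int_0^1\nabla_v(g\circ\Phi)(u,tv)\,dt,$$
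and $\|H\|_{\mathcal C^{s-1}}\lesssim1$. Rescaling, and using $\int_{|v|<1}v\,dv=0$, we get
$$Tg(\varphi(u))=h\,\frac{\int_{|v|<1}v\cdot\big[H(u,hv)-H(u,0)\big]\,dv}{\int_{|v|<1}w(u,hv)\,dv}.$$
If $s\le2$, the bracket is $O(h^{s-1})$. If $s>2$, it equals $h\int_0^1\mathrm d_vH(u,thv)\,v\,dt$, whose $\mathcal C^{s-2}(U)$ norm is $O(h)$. The denominator is bounded below and bounded in $\mathcal C^{\beta-1}(U)$, uniformly in $h$. Both claims follow. ∎

*Proof of Lemma 4.1.* If $\beta\le1$, then $k=1$ and $\|Lf_0\|_\infty\lesssim h^\beta$ directly. Let $\beta>1$ and $g_l=T^lf_0$. Apply the second bound of Lemma A.1 $k-1$ times, and then the first with $s=\beta-2(k-1)\in(0,2]$. This gives $\|g_k\|_\infty\lesssim h^\beta$. On $V$ we have the telescoping identity
$$L^kf_0=g_k+\sum_{l=0}^{k-1}L^{k-1-l}(Lg_l-Tg_l).$$
Both $L$ and $T$ have norm at most $2$ for the supremum norm, so it remains to bound $Lg-Tg$ for $g=g_l$, $l<k$.

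Each such $g$ is deterministic and satisfies $|g(x)-g(y)|\lesssim h$ when $|x-y|<h$. For $l=0$ this holds because $f_0$ is Lipschitz. For $l\ge1$ it holds because $\|g_l\|_\infty\le2^{l-1}\|Tf_0\|_\infty\lesssim h$. Now
$$\mu_{x_i}(Lg-Tg)(x_i)=\sum_{j=1}^N\mathbb 1_{x_j\sim x_i}\big(g(x_i)-g(x_j)-Tg(x_i)\big).$$
All the terms are $O(h)$. Given $x_i$, those with $j\ne i$ are independent and centred, with variance $O(h^{d+2})$. By Bernstein's inequality and Assumption H, the sum is $O(h\sqrt{Nh^d\ln N})$ with probability at least $1-N^{-2}$. Take a union bound over $i$ and $l$, and divide by $\mu_{x_i}\asymp Nh^d$ (Lemma B.1 below). ∎

## Appendix B. Properties of the random graph and proof of Lemma 4.2

### B.1 Volume regularity

**Lemma B.1.** *Let $h_*$ satisfy Assumption H. On an event $A_N$ of high probability, depending only on $V$,*
$$\#\big(V\cap B(x,r)\big)\asymp Nr^d\qquad\text{for all }x\in\mathcal M,\ r\in[h_*/4,1].$$
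*In particular, $\mu_x\asymp Nh^d$, $\mu(V)\asymp N^2h^d$ and $\nu_x\asymp1/N$ for all $h\in[h_*,1]$ and $x\in V$.*

*Proof.* Partition $\mathcal M$ into the Voronoi cells of a maximal $h_*/16$-separated set. Each cell has diameter at most $h_*/8$ and contains a ball of radius $h_*/32$. So each has probability $\gtrsim h_*^d$, and there are $O(N)$ cells.

Let $A_N$ be the event that every cell contains between half and twice its expected number of covariates. Chernoff's bound shows that $A_N$ fails with probability $O(Ne^{-cNh_*^d})=o(1)$. The cells meeting $B(x,r/2)$ lie in $B(x,r)$, and those meeting $B(x,r)$ lie in $B(x,2r)$. On $A_N$, the count is therefore between $\frac12NP(B(x,r/2))$ and $2NP(B(x,2r))$. ∎

### B.2 Nash inequality

**Lemma B.2.** *On $A_N$, for all $h\in[h_*,1]$, $r\in(0,1]$ and $f:V\to\mathbb R$,*
$$\|f\|_{L^2}^2\le C_0\Big(1+\frac{r^2}{h^2}\Big)\mathcal E(f)+C_0r^{-d}\|f\|_{L^1}^2 .$$

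*Proof.* Integrals are taken with respect to volume. Every Lipschitz function $F$ on $\mathcal M$ satisfies the classical Nash inequality
$$\int F^2\lesssim r^2\int|\nabla F|^2+r^{-d}\Big(\int|F|\Big)^2,\qquad0<r\le1.\tag{7}$$
Indeed, for compactly supported $F$ on $\mathbb R^d$ this follows from Plancherel's theorem by splitting the frequencies at radius $1/r$. A finite partition of unity carries it to $\mathcal M$ with an extra term $Cr^2\int F^2$. That term is absorbed for $r\le r_0$, and the case $r=r_0$ implies the range $[r_0,1]$.

We now interpolate $f$. Write $f_i=f(x_i)$, $m=Nh^d$, $B_i=B(x_i,h/2)$ and
$$\eta_i(x)=\big(1-2|x-x_i|/h\big)_+,\qquad w_i=\eta_i\Big/\sum_j\eta_j .$$
By Lemma B.1, each point of $\mathcal M$ lies in $O(m)$ of the $B_i$, and $\sum_j\eta_j\asymp m$. Hence
$$w_i+h|\nabla w_i|\lesssim m^{-1}\mathbb 1_{B_i}\ \text{ a.e.},\qquad\int w_i\asymp1/N .$$
Let $F=\sum_if_iw_i$ and $G=\sum_if_i^2w_i$. Then $\int|F|\lesssim\|f\|_{L^1}$ and $\int G\asymp\|f\|_{L^2}^2$. Since $\sum_iw_i=1$,
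$$G-F^2=\frac12\sum_{i,j}(f_i-f_j)^2w_iw_j,\qquad\nabla F=\sum_{i,j}(f_i-f_j)\,w_j\nabla w_i .$$
At almost every $x$, only pairs with $x\in B_i\cap B_j$ contribute. There are $O(m^2)$ of them, and they all satisfy $x_i\sim x_j$. By Cauchy–Schwarz,
$$(G-F^2)+h^2|\nabla F|^2\lesssim m^{-2}\sum_{x_i\sim x_j}(f_i-f_j)^2\,\mathbb 1_{B_i}.$$
The integral of the right side is $\asymp\mathcal E(f)$, because $m^{-2}h^d\asymp1/\mu(V)$. Writing $\int G=\int(G-F^2)+\int F^2$ and applying (7) proves the lemma. ∎

### B.3 Control of the spectrum

*Proof of Lemma 4.2.* Only the bound on $K_\Lambda$ remains. Fix $x\in V$ and let $g(y)=\mathbb 1_{y\sim x}/(\mu_x\nu_y)$. This is a probability density with respect to $\nu$, and
$$\|g\|_\infty\lesssim h^{-d},\qquad\langle g,u_j\rangle=(1-\lambda_j)u_j(x).$$
The matrix $I-L$ has nonnegative entries and $L1=0$, so $g_t=e^{-tL}g$ is also a probability density. Let $\phi(t)=\|g_t\|_{L^2}^2$. Then $\phi'=-2\mathcal E(g_t)\le0$, and $\phi\le\phi(0)\lesssim h^{-d}$.

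As long as $\phi\ge2C_0$, apply Lemma B.2 to $g_t$ with $r=(2C_0/\phi)^{1/d}$, which satisfies $h\lesssim r\le1$. The last term of that lemma equals $\phi/2$, so
$$\phi\lesssim-h^{-2}\phi^{-2/d}\phi',\qquad\text{that is,}\qquad(\phi^{-2/d})'\gtrsim h^2 .$$
Since $\phi$ is nonincreasing, integration gives $\phi(t)\lesssim1+(h^2t)^{-d/2}$ for all $t>0$. Finally, for $\Lambda\le1/2$,
$$\frac1{4e^2}\sum_{\lambda_j\le\Lambda}u_j(x)^2\le\sum_je^{-2\lambda_j/\Lambda}(1-\lambda_j)^2u_j(x)^2=\phi(1/\Lambda)\lesssim1+\Lambda^{d/2}h^{-d}.\qquad∎$$

This completes the proof of Theorem 3.1.

## Appendix C. Proofs of Theorems 3.2 and 3.3

### C.1 Norm comparison and proof of Theorem 3.2

We compare the two losses by matrix concentration, as in [3, 12]. We use the following case of [15, Theorem 2.2]. Let $X_1,\dots,X_n$ be drawn uniformly without replacement from a finite family of positive semidefinite $p\times p$ matrices with average $I$ and operator norms at most $\Gamma$. Then
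$$\mathbb P\Big(\lambda_{\min}\Big(\frac1n\sum_{i\le n}X_i\Big)\le\frac12\Big)\le p\,e^{-n/(8\Gamma)}.\tag{8}$$

**Lemma C.1.** *There is $c_0\in(0,1]$ with the following property. If $h_*$ satisfies Assumption H, then with high probability*
$$\|f-f_0\|_N^2\le2\|f-f_0\|_n^2+C\,\frac{J\ln N}n$$
*simultaneously for all $h\ge h_*$, all $J\ge1$ with $Jh^d\le c_0$ and $J\ln N\le c_0n$, and all $f\in\Sigma^J$.*

*Proof.* Condition on $V$ and assume $A_N$. For a small constant $c\le1/2$ and $r=cJ^{-1/d}$, the manifold contains $J$ points $z_l$ at mutual distances at least $4r$. If $c_0$ is small, then $h\le r$. The functions $g_l=(r-|\cdot-z_l|)_+$ on $V$ then have disjoint supports, with no edge between two of them. By Lemma B.1,
$$\|g_l\|_{L^2}^2\gtrsim r^{d+2},\qquad\mathcal E(g_l)\le h^2\nu(B(z_l,2r))\lesssim h^2r^d .$$
The min-max principle gives $\lambda_J\le Ch^2J^{2/d}$, which is at most $1/2$ for small $c_0$. By Lemma 4.2 and (3), every $g$ in $E=E_{\lambda_J}\supset\Sigma^J$ satisfies $\|g\|_\infty^2\lesssim J\|g\|_N^2$. The space $E$ does not depend on the ordering of $V$.

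Let $\delta^2=C_4J\ln N/n$, with $C_4$ to be chosen, and take $c_0\le1/C_4$ so that $\delta\le1$. On $E\times\mathbb R$ consider the quadratic forms
$$Q_x(g,t)=\big(g(x)-tf_0(x)\big)^2+t^2\delta^2,\qquad Q=\frac1N\sum_{x\in V}Q_x .$$
We have $t^2+\|g\|_N^2\lesssim\delta^{-2}Q(g,t)$. So $Q$ is positive definite and $Q_x\lesssim J\delta^{-2}Q$, with a constant independent of $C_4$. Applying (8) in a $Q$-orthonormal basis gives
$$Q\le\frac2n\sum_{i\le n}Q_{x_i}$$
except with probability at most $(N+1)N^{-c'C_4}$. Evaluating at $(f,1)$ gives the inequality.

As $h$ increases, edges are only added, so at most $N^2$ distinct graphs occur. A union bound over these graphs and over $J\le N$ finishes the proof when $C_4$ is large. ∎

Theorem 3.2 follows from Theorem 3.1 and Lemma C.1 with $h_*=h_n$.

### C.2 Proof of Theorem 3.3

Put $\zeta=n\bar\varepsilon_n^2\ge\ln N$. Keeping only the term $(J_n,h_n)$ and using (6), we have $\int e^{\ell}\,d\Pi\ge e^{-C_5\zeta}$ with high probability. Given the covariates, $e^{\ell(f)}$ has mean one. Fubini's theorem and Markov's inequality therefore give the usual remaining mass principle [6, Theorem 8.20]:

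(∗) A set of triples $(J,h,f)$, determined by the covariates, whose prior mass is at most $e^{-(C_5+1)\zeta}$ with high probability, has posterior mass tending to zero in probability.

*Part 1.* By (∗) and the tail bound on $\pi$, the posterior concentrates on $J\le C_6\zeta$ for some $C_6$. For each of the at most $N^2$ graphs, define $W$ as in Section 4.2 with $J=\lfloor C_6\zeta\rfloor\wedge N$. Since $\mathbb E\,e^{\chi_p^2/4}=2^{p/2}$,
$$\mathbb P\big(\max W>C_7\zeta\mid x_{1:N}\big)\le N^2\,2^{(C_6\zeta+1)/2}e^{-C_7\zeta/4}\to0$$
for large $C_7$. By (5), with high probability the set $\{J\le C_6\zeta,\ \|f-f_0\|_n>C\bar\varepsilon_n\}$ has posterior mass at most $\exp\{(C_5+C_7-C^2/(4\sigma^2))\zeta\}$. This tends to zero for large $C$.

*Part 2.* We have $\zeta\ln N=o(n)$. By Part 1 and Lemma C.1, the posterior concentrates on
$$S=\{\|f-f_0\|_N\le\delta_n\},\qquad\delta_n=C\bar\varepsilon_n\sqrt{\ln N}.$$
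It remains to remove the factor $\sqrt{\ln N}$. On $A_N$, membership in $S$ forces $|Z_j-\langle f_0,u_j\rangle|\lesssim\delta_n$ for every $j\le J$. Here $|\langle f_0,u_j\rangle|\le\|f_0\|_\infty$, the density $\psi$ is locally bounded, and $\delta_n$ is polynomially small in $N$. Hence
$$\Pi[S\mid J,h]\le(C'\delta_n)^J\le N^{-c'J}.$$
By (∗), the set $S\cap\{J\ln N>C_8\zeta\}$ has vanishing posterior mass for large $C_8$. The posterior thus concentrates on $J\ln N/n\le C_8\bar\varepsilon_n^2$. A second application of Lemma C.1 and Part 1 gives the rate $\bar\varepsilon_n$ for $\|\cdot\|_N$. ∎
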